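# The expressivity advantage of variational measurement-based quantum computation from constant to exponential depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational measurement-based quantum computation (MBQC) corrects each measurement byproduct only with a trainable probability. Majumder *et al.* proved that this enlarges the set of output distributions for $N=3$ qubits and $D=1$ layer. A later, scalable separation adds shared randomness and concerns shallow circuits. In this work, we determine up to a constant factor the depths at which the original, independent byproducts give an advantage. For all large $N$, the channel model is strictly more expressive than the unitary model at every depth $D\le 2^N/(500N)$, while the two coincide for $D\ge C\,2^N/N$. For every $D$ and every $N\ge 24(D+1)$, one partially corrected qubit produces an $L^{(1)}$ gap larger than $1/10$. We also characterize exactly which distributions the models generate at large depth. For even $N$, the channel model with a final Pauli correction generates, at depth $3N-1$, a distribution whose distance from the unitary model of unlimited depth is $2(\sqrt2-1)$. No distribution is farther from that model.

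## 1 Introduction

MBQC [1] drives a computation by measuring the qubits of a cluster state one at a time. Each measurement can leave a random Pauli byproduct, which is normally removed by feedforward. Majumder *et al.* [2] turned this randomness into a tool for generative modeling by removing each byproduct only with a trainable probability. A cluster state of width $N$ and depth $D$ then supports three Born machines: the fully corrected unitary model $U_c$, a channel model $\mathcal E_c$, and a second channel model $\tilde{\mathcal E}_c$ that undoes the accumulated Pauli operator before readout.

Theorem 1 of Ref. [2] states that $\mathcal E_c$ is strictly more expressive than $U_c$ for some pair $(N,D)$. Its proof treats $(N,D)=(3,1)$ and reports a gap of $1/10$. The behavior at larger sizes was left open, and the advantage of $\tilde{\mathcal E}_c$ over the other two models was supported numerically.

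Here we address both questions without changing the models. The advantage of $\mathcal E_c$ persists up to a depth of order $2^N/N$ and disappears beyond that order. The gap $1/10$ is attained at every depth once the width is a constant multiple of the depth. On large rings of even length, the advantage of $\tilde{\mathcal E}_c$ never disappears.

Sec. 2 reviews earlier results, and Sec. 3 defines the models and collects our tools. Sec. 4 states the theorems, whose proofs occupy the appendices. Sec. 5 discusses what remains open.

## 2 Related works

Two recent papers continue Ref. [2]. Majumder, Poulsen Nautrup and Briegel [3] observed that the $(3,1)$ example needs only one trainable probability. Majumder *et al.* [4] obtained a separation for arbitrarily large systems by letting one shared random bit control Pauli gates on distant qubits. By a light-cone argument, a one-dimensional unitary model can then require depth $\Omega(N)$. Their method covers general local architectures, whereas our results concern the cluster-state *Ansatz*. For that *Ansatz* we need no shared control bit, and our separations hold long after the light cones cover the system.

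Poulsen Nautrup and Briegel [5] showed how one period of the underlying cellular automaton implements Pauli rotations. The symmetry of odd-weight Pauli rotations and the associated concurrence form were studied by Bremner *et al.* [6] and by Bullock and Brennen [7]. Wyderka, Huber and Gühne [8] deduced that, for even $N$, such dynamics cannot create a GHZ state from a state of zero concurrence. The obstruction for $U_c$ in Theorem 3 applies this known invariant. We add that the resulting inequalities describe the output distributions completely, that $\mathcal E_c$ obeys them, and that $\tilde{\mathcal E}_c$ does not.

Several other techniques are borrowed. Bounding a Jacobian rank at Clifford circuits follows Haferkamp *et al.* [9], and García-Martín *et al.* [10] observed that noise can increase the rank of the Fisher information. Exchanging space and time in these circuits is familiar from Ref. [11], and the periodicity of the open chain from Ref. [12]. Bravyi, Maslov and Nam [13] build Clifford operations from a constant number of commuting layers. We use the state-preparation scheme of Ref. [14]. For ordinary circuits, state preparation in depth $O(2^N/N)$ is known [15, 16]. Simulating those circuits with one period per layer would lose a factor of $N$, which our construction avoids.

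## 3 Methods

### 3.1 Variational MBQC with probabilistic byproduct correction

We use the circuit picture of Ref. [2]. There are $N\ge3$ qubits on a ring, with indices taken modulo $N$. The input is $|+\rangle^{\otimes N}$, and the output is measured in the computational basis. A *position* is a pair $v=(i,j)$ of a qubit $i$ and a layer $j\in\{1,\dots,D\}$. With $T_c=H^{\otimes N}\prod_iCZ_{i,i+1}$, let

$$U_c(\boldsymbol\theta,\boldsymbol s)=\prod_{j=D,\dots,1}\Big(T_c\prod_i Z_i^{s_{(i,j)}}e^{\mathrm i\theta_{(i,j)}Z_i}\Big).\tag{1}$$

Write $T_c^k(P)=T_c^kPT_c^{-k}$ and call $A_v=T_c^{D-j+1}(Z_i)$ the *axis* of $v$. The circuit equals $T_c^D$ followed by the gates $A_v^{s_v}e^{\mathrm i\theta_vA_v}$ in the order of their layers.

The model $U_c$ has $\boldsymbol s=0$. In $\mathcal E_c$, the bits $s_v$ are independent with $\Pr(s_v=1)=(1-p_v)/2$, where $p_v\in[0,1]$ is the correction probability. The model $\tilde{\mathcal E}_c$ additionally applies $\prod_vA_v^{s_v}$ before readout. We denote the three sets of output distributions by $\mathcal Q^{(N,D)}_{U_c}$, $\mathcal Q^{(N,D)}_{\mathcal E_c}$ and $\mathcal Q^{(N,D)}_{\tilde{\mathcal E}_c}$. They are compact semialgebraic subsets of the simplex $\Delta^{2^N-1}$, and the first is contained in the other two. The dimension of each is the maximal rank of the Jacobian of its parametrization. Distances are $L^{(1)}$ distances, $\sum_x|q(x)-q'(x)|$.

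In $\mathcal E_c$, a byproduct at $v$ shifts $\theta_v$ by $\pi/2$. With all other parameters fixed, the output is therefore an affine function of the point

$$d_v=p_v(\cos2\theta_v,\ \sin2\theta_v)\tag{2}$$

of the unit disc.

In $\tilde{\mathcal E}_c$, a byproduct at $(i,D-1)$ only reverses the sign of $\theta_{(i,D)}$. This produces the points $(\cos2\theta,\,p\sin2\theta)$, which also fill the disc. Hence, for $D\ge2$, every distribution of $\mathcal E_c$ with partial correction only in the last layer is also a distribution of $\tilde{\mathcal E}_c$.

### 3.2 Output amplitudes

Regard the positions as the vertices of an $N\times D$ cylindrical grid. For an assignment $y$ of bits to the vertices, let $e(y)$ count the edges with both ends equal to $1$, and let $y^D$ be the last layer of $y$. Expanding Eq. (1) gives the amplitudes of the unitary model,

$$\psi_x=2^{-N(D+1)/2}\sum_y(-1)^{e(y)+x\cdot y^D}\prod_ve^{\mathrm i\theta_v(1-2y_v)}.\tag{3}$$

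The same sum can be contracted around the ring. Introduce $D$ virtual qubits $l=D+1-j$, and let $T_o=H^{\otimes D}\prod_{l<D}CZ_{l,l+1}$. Then

$$\psi_x=2^{-N/2}\operatorname{tr}(W_{N-1}\cdots W_0),\qquad W_i=T_o\,e^{\mathrm i\sum_l\theta_{(i,D+1-l)}Z_l}\,Z_1^{x_i}.\tag{4}$$

### 3.3 Spin-flip symmetry and available gates

Let $\bar x$ be the bitwise complement of $x$, and define the antiunitary spin flip by $\Theta|x\rangle=(-1)^{|x|}|\bar x\rangle$. A Hermitian Pauli operator of weight $w$ satisfies $\Theta P\Theta^{-1}=(-1)^wP$. We call $P$ *odd* if $w$ is odd, in which case $e^{\mathrm i\theta P}$ commutes with $\Theta$. Since $T_c$ is real and $T_c(Y^{\otimes N})=\pm Y^{\otimes N}$, it commutes with $\Theta$ up to a sign. In particular, all axes are odd.

The *$X$-part* of a Pauli operator is the set of qubits on which it acts as $X$ or $Y$, and the $Z$-part is defined likewise. We identify sets with binary vectors. By induction, $T_c^t(Z_0)$ has $X$-part $\xi^t$ and $Z$-part $\xi^{t-1}$, where

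$$\xi^0=0,\qquad \xi^t=e_{1-t}+e_{3-t}+\dots+e_{t-1}.\tag{5}$$

It follows that $T_c^{2N}$ is a Pauli operator up to a phase, as is $T_c^N$ for even $N$. Thus $T_c^{4N}\propto I$. We call $4N$ consecutive layers a *round*. As in Ref. [5], one round implements rotations by arbitrary angles about any commuting family of operators $T_c^k(Z_i)$, $k\in\mathbb Z$.

**Lemma 1.** *The following hold up to global phases, with absolute constants.*

*(a) A layer of single-qubit gates, or a rotation about any odd Pauli operator, takes $O(1)$ rounds.*

*(b) On an arc of $n\le N$ consecutive qubits, any gate $\exp(\mathrm i\sum_{|S|\text{ odd}}\theta_SZ_S)$, where $Z_S=\prod_{i\in S}Z_i$, takes $O(2^n/n^2)$ rounds.*

*(c) A stabilizer state with an odd stabilizer can be prepared from $|0^N\rangle$ in $O(N)$ rounds.*

*(d) For some $C_0$ and every $D_0\ge C_0N^2$, the input can be mapped to $|0^N\rangle$ in exactly $D_0$ layers.*

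The proof is given in Appendix A.

## 4 Results

### 4.1 Comparison between the models up to exponential depth

The channel models have more parameters than $U_c$, but those parameters could be redundant. The first theorem shows that they add dimensions until $ND$ reaches a constant fraction of the dimension of the simplex.

**Theorem 1.** *There is an $N_0$ such that, for all $N\ge N_0$ and $1\le D\le 2^N/(500N)$,*

$$\dim\mathcal Q^{(N,D)}_{\mathcal E_c}>\dim\mathcal Q^{(N,D)}_{U_c}.$$

*Consequently, for almost every $(\boldsymbol\theta,\boldsymbol p)$, the output of $\mathcal E_c$ has positive distance from $\mathcal Q^{(N,D)}_{U_c}$. The same holds for $\tilde{\mathcal E}_c$ if $D\ge2$.*

*Proof.* See Appendix B. For $ND$ up to about $2^{N/2}$, equal dimensions would force a Jacobian minor to have more zeros than its degree permits. For larger depths, we construct a point at which the Jacobian of the channel has rank above $ND$.

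### 4.2 A constant gap at every depth

A difference in dimension does not bound the distance from below. For wide circuits we obtain a bound that is independent of both $N$ and $D$.

**Theorem 2.** *For every $D\ge1$ and $N\ge24(D+1)$, some distribution in $\mathcal Q^{(N,D)}_{\mathcal E_c}$ has distance larger than $1/10$ from $\mathcal Q^{(N,D)}_{U_c}$. It uses a single partially corrected qubit, and for $D\ge2$ it also lies in $\mathcal Q^{(N,D)}_{\tilde{\mathcal E}_c}$.*

*Proof.* See Appendix C. We embed a CHSH sign pattern of reduced visibility in the trace (4). Unitary matrices of any dimension fail to reproduce this pattern.

### 4.3 Comparison between the models at large depth

For odd $N$, let $\mathcal P_N=\Delta^{2^N-1}$. For even $N$, let $\mathcal P_N$ consist of the distributions that satisfy

$$2\sqrt{q(x)q(\bar x)}\le\sum_{y\ne x,\bar x}\sqrt{q(y)q(\bar y)}\qquad\text{for all }x.\tag{6}$$

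Equivalently, the numbers $\sqrt{q(x)q(\bar x)}$, one for each pair $\{x,\bar x\}$, are the side lengths of a closed, possibly degenerate, planar polygon.

**Theorem 3.** *For all $N\ge3$ and $D\ge1$, we have $\mathcal Q^{(N,D)}_{\mathcal E_c}\subseteq\mathcal P_N$. There is an absolute constant $C$ such that, for all $D\ge C\,2^N/N$,*

$$\mathcal Q^{(N,D)}_{U_c}=\mathcal Q^{(N,D)}_{\mathcal E_c}=\mathcal P_N,\qquad \mathcal Q^{(N,D)}_{\tilde{\mathcal E}_c}=\Delta^{2^N-1}.$$

*Proof.* See Appendix D. The spin flip gives Eq. (6) for $U_c$, and concavity along chords of the disc (2) extends it to $\mathcal E_c$. The reverse inclusions use Lemma 1.

The depth range for $\mathcal E_c$ in Theorem 1 is therefore optimal up to a constant factor. Eq. (6) does not conflict with the computational universality of the *Ansatz*, which only requires control of a subspace.

### 4.4 An advantage of $\tilde{\mathcal E}_c$ over models of unlimited depth

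The set $\mathcal P_N$ is not convex for even $N$, and $\tilde{\mathcal E}_c$ leaves it already at linear depth. Let $q_{\rm GHZ}$ be the uniform distribution on $\{0^N,1^N\}$.

**Theorem 4.** *Let $N\ge4$ be even. With a single uncorrected qubit, $\tilde{\mathcal E}_c$ generates $q_{\rm GHZ}$ at depth $3N-1$ and at every depth $D\ge C_1N^2$, where $C_1$ is an absolute constant. The distance of $q_{\rm GHZ}$ from*

$$\bigcup_{D'\ge1}\mathcal Q^{(N,D')}_{U_c}=\bigcup_{D'\ge1}\mathcal Q^{(N,D')}_{\mathcal E_c}$$

*is exactly $2(\sqrt2-1)\approx0.83$. No distribution is farther from this set.*

*Proof.* See Appendix E. One byproduct decides whether two pairs of rotations cancel or combine into a flip of all bits.

Linear depth is necessary, since Eq. (4) implies $q(x)\le4^D2^{-N}$ in all three models. Together with Theorem 1, Theorem 4 shows that for large even $N$, the model $\tilde{\mathcal E}_c$ is strictly more expressive than $U_c$ at every depth $D\ge2$.

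## 5 Conclusion and outlook

Independent byproducts make the cluster-state Born machine more expressive up to depth $\Theta(2^N/N)$, and no further. With the final Pauli correction, the model becomes universal for distributions, while the other two are not universal on even rings. This gives a rigorous reason for the preference for $\tilde{\mathcal E}_c$ found numerically in Ref. [2].

Theorem 1 is asymptotic in $N$, and we have not computed $N_0$. For $\mathcal E_c$, we prove a constant gap only when $N\ge24(D+1)$. At larger depths in the range of Theorem 1 the gap is positive, but we have no quantitative bound. We also do not know whether the gap at equal depth can approach its maximal value $2$. Finally, our results concern which distributions the models can represent, and not how easily they can be trained.

## Appendix A: Proof of Lemma 1

The operators $Z_i$ and $X_i=T_c(Z_i)$ are available in every round. By Euler decomposition, a layer of single-qubit gates takes three rounds.

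Take an arc of odd length $n$, numbered $1,\dots,n$. By Eq. (5) and $T_c^{-1}=H^{\otimes N}T_cH^{\otimes N}$, both strings $XZX\cdots X$ and $ZXZ\cdots Z$ are available on every interval of odd length. On each such interval $I$, choose the string with $Z$ on odd sites and $X$ on even sites. These strings commute, and Hadamard gates turn them into $Z_I$. Thus

$$\exp\Big(\mathrm i\sum_{I\text{ odd interval}}\theta_IZ_I\Big)\tag{7}$$

takes $O(1)$ rounds. So does a rotation about any Pauli operator whose support is the whole arc.

Let $F=X_1\cdots X_n$. For a subset $c$ of the arc of even size, put $C_c=e^{\mathrm i\pi FZ_c/4}e^{\mathrm i\pi F/4}$. This gate takes $O(1)$ rounds. If $S$ meets the arc in an odd number of sites, then

$$C_cZ_SC_c^\dagger=\pm Z_{S+c}.\tag{8}$$

**(a)** The support of an odd Pauli operator lies in an arc of odd length. Single-qubit gates and Eq. (8) conjugate the operator to a single $Z_i$.

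**(b)** First let $n$ be odd, and choose $m$ with $2^m\le(n+1)/2<2^{m+1}$. We use a covering by Hamming codes. Label the even numbers in $\{0,\dots,n\}$ surjectively by $\mathbb F_2^m\oplus0$, and the odd numbers surjectively by $0\oplus\mathbb F_2^m$. Let $h(S)$ be the sum of the labels of those $j$ for which exactly one of $j,j+1$ lies in $S$. The map $h$ is linear.

For an interval $\{a,\dots,b\}$, it gives the sum of the labels of $a-1$ and $b$. Hence $h$ maps the odd intervals onto $\mathbb F_2^{2m}$. Every odd set is therefore $I+c$, with $I$ an odd interval and $c$ an even set satisfying $h(c)=0$. There are $2^{n-1-2m}=O(2^n/n^2)$ such sets $c$. Each requires one gate (7), conjugated by $C_c$.

If $n<N$ is even, enlarge the arc by one site. If $n=N$ is even, the sets that omit site $1$, $2$ or $3$ lie in three arcs of length $N-1$. The sets that contain all three sites are conjugated to sets omitting site $1$ by Eq. (8), with the arc $\{1,2,3\}$ and $c=\{1,2\}$.

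**(c)** Let $P$ be an odd stabilizer, and let $Q$ be a single-qubit Pauli operator that anticommutes with $P$. The operator $\mathrm iQP$ has the same support as $P$, and a $\pi/4$ rotation about it maps $P$ to $\pm Q$. One qubit is now disentangled and in an eigenstate of $Q$.

Repeat this step on the remaining qubits, using any nontrivial stabilizer. If the required axis is even, multiplying it by $\pm Q$ makes it odd without changing the action on the state. At most $N$ odd rotations thus produce a product state. Reversing them proves the claim.

**(d)** Three rounds map $|+\rangle^{\otimes N}$ to $|0^N\rangle$, and one layer with zero angles maps it back. The input can therefore be preserved over $12N+1$ layers, and also over $4N$ layers. These numbers are coprime, so it can be preserved over any number of layers that is at least $4N(12N+1)$. Three more rounds give $|0^N\rangle$. $\square$

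## Appendix B: Proof of Theorem 1

It suffices to prove the inequality between the dimensions. Indeed, the set of channel parameters with output in $\mathcal Q^{(N,D)}_{U_c}$ is semialgebraic in $(\cos\theta_v,\sin\theta_v,p_v)$. If it had positive measure, it would contain an open set. By analyticity, that open set would contain a point of maximal Jacobian rank, and the dimensions would be equal.

### B.1 The range $ND<2^{\lfloor N/2\rfloor-2}$

Put $n=\lfloor N/2\rfloor-1$ and $r=\dim\mathcal Q^{(N,D)}_{U_c}$, so that $2r\le2ND<2^n$. Allow partial correction only at the position $k=(n+1,D)$. By Sec. 3.1, it is enough to show that this subfamily of $\mathcal E_c$ has dimension larger than $r$. Suppose that it does not.

With $z_v=e^{-2\mathrm i\theta_v}$, define

$$F_x(z)=\sum_y(-1)^{e(y)+x\cdot y^D}\prod_vz_v^{y_v},\qquad F_x^*(z)=F_x(1/z)\prod_vz_v.$$

Both polynomials are affine in each variable. By Eq. (3), the unitary model has

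$$q(x)=2^{-N(D+1)}F_xF_x^*\Big/\prod_vz_v.$$

Substituting $y\mapsto1-y$ shows that, up to a sign, $F_x^*$ is $F_x$ with $z_v$ negated at all vertices of odd degree.

Let $J$ be the matrix with columns $z_v\partial_vq$, and let $\nu$ be the column $q|_{z_k\to-z_k}-q$. Up to rescaling of columns, $[J\,|\,\nu]$ is the Jacobian of the subfamily at $p_k=1$. Its rank is at most $r$ for real angles. Its minors are Laurent polynomials, so the same holds for all nonzero complex $z_v$.

Choose an $r\times r$ minor of $J$ that is not identically zero, and multiply it by $\prod_vz_v^r$. This gives a nonzero polynomial $M(z)$ of degree at most $2r$ in each variable. Suppose that all $z_v$ are nonzero and that, for some $x$,

$$F_x=F_x^*=0,\qquad \partial_kF_x\,\partial_kF_x^*\ne0.\tag{9}$$

Then row $x$ of $J$ vanishes, while $\nu(x)\ne0$. Hence $\operatorname{rank}J=\operatorname{rank}[J\,|\,\nu]-1<r$, and $M(z)=0$. We now construct many solutions of Eq. (9).

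Set all variables to zero except those on the two last-layer paths $1,\dots,n$ and $2n+1,\dots,n+2$. The paths are not adjacent to each other, and each ends next to $k$. The polynomial $F_x$ then factorizes over the paths.

Consider the sum over the first $j$ sites of the first path. Let $R_j$ be the ratio of its part with $y_j=1$ to its part with $y_j=0$. Then

$$R_0=0,\qquad R_j=(-1)^{x_j}z_j\,\frac{1-R_{j-1}}{1+R_{j-1}},$$

and the path contributes the factor $\prod_{j\le n}(1+R_j)$. Choose $z_1,\dots,z_{n-1}>0$ successively so small that $|R_j|<1$ for all $j<n$ and all $x$. Then $R_j$ determines $x_j$ through its sign and $R_{j-1}$ through its modulus.

As a function of $u=z_n$, the path factor is therefore a nonzero multiple of $u-\lambda_\alpha$, where $\alpha=(x_1,\dots,x_n)$. The $2^n$ numbers $\lambda_\alpha$ are distinct and nonzero, and flipping the last bit of $\alpha$ negates $\lambda_\alpha$. Make the mirror-image choice on the second path, with last variable $w$ and bit string $\beta$.

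For $D\ge2$, the last-layer vertices have degree three. With nonzero proportionality constants,

$$F_x\propto(u-\lambda_\alpha)(w-\lambda_\beta),\qquad F_x^*\propto(u-\lambda_{\bar\alpha})(w-\lambda_{\bar\beta}).$$

Up to signs, the derivatives with respect to $z_k$ are obtained by replacing $(u,w)$ with $(-u,-w)$. The point $(\lambda_\alpha,\lambda_{\bar\beta})$ is thus a transversal common zero of $F_x$ and $F_x^*$. It satisfies Eq. (9), because $\lambda_{\bar\alpha}\ne-\lambda_\alpha$ for $n\ge2$. As $\alpha$ and $\beta$ vary, these points form a $2^n\times2^n$ grid.

Now perturb all variables other than $u,w$ to nearby nonzero values. By the implicit function theorem, each grid point moves to a nearby solution of Eq. (9). Evaluation on the grid is injective on polynomials of degree less than $2^n$ in each of $u$ and $w$, and it remains injective on the perturbed points. Hence $M$ vanishes identically in $(u,w)$ for an open set of values of the other variables. This contradicts $M\ne0$.

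For $D=1$ we have $F_x^*=\pm F_x$. Start from $w=0$ and perturb all variables other than $u$. The $2^n$ simple roots $u=\lambda_\alpha$ give the same contradiction.

### B.2 The range $2^{\lfloor N/2\rfloor-2}\le ND\le2^N/500$

We construct a point with $\boldsymbol p=\boldsymbol1$ at which the channel Jacobian has rank larger than $ND$. The circuit has four parts:

1. Prepare $V^\dagger|0^N\rangle$, where $V$ is the Clifford unitary formed by parts 2 and 3.
2. Apply a whole number of rounds with independent angles, uniform in $\{0,\pi/4\}$.
3. Apply $2N$ gates $e^{\mathrm i\pi F/4}$ with independent, uniformly random odd Pauli operators $F$.
4. Apply $G^{\otimes N}$, where $G|0\rangle=(\sqrt3|0\rangle+|1\rangle)/2$ and $G|1\rangle=e^{\mathrm i}(-|0\rangle+\sqrt3|1\rangle)/2$.

The state in part 1 has the stabilizer $V^\dagger Z_1V$, which is odd by the spin-flip symmetry. By Lemma 1, parts 1, 3 and 4 fit into a fixed number $O(N^2)$ of layers. Part 2 therefore has $m=(1-o(1))ND$ positions. For such a position $v=(i,j)$, propagate $Z_i$ from layer $j$ to the end of part 3, and let $\sigma_v$ be the $X$-part of the result.

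We claim that, for large $N$, all $u\ne v$ and every fixed $y$,

$$\Pr(\sigma_v=y)\le9\cdot2^{-N},\qquad\Pr(\sigma_u+\sigma_v=y)\le17\cdot2^{-N}.\tag{10}$$

In proving this we ignore the phases of Pauli operators. We use twice that an independent random permutation cannot increase the largest probability of a distribution.

Consider first the propagation of $Z_0$ through part 2. After $t$ steps it has $X$-part $\xi^t$ and $Z$-part $\xi^{t-1}$, where now

$$\xi^0=0,\qquad\xi^1=e_0,\qquad\xi_i^{t+1}=\xi_i^{t-1}+\xi_{i-1}^t+\xi_{i+1}^t+a_i^t\xi_i^t.$$

The $a_i^t$ are the independent uniform bits that select the angles. For $1\le t\le h:=\lceil N/2\rceil$, the vector $\xi^t$ is supported on $|i|\le t-1$ and equals $1$ at both ends. In particular, the operator is not a single $Z$.

Fix all bits except the $2h-3$ boundary bits $a^t_{\pm(t-1)}$ with $1\le t<h$. Given $(\xi^h,\xi^{h-1})$, the recurrence at the sites $|i|\le t-2$ recovers all earlier vectors. The recurrence at $i=\pm(t-1)$ then recovers the boundary bits. So no operator has probability above $2^{3-2h}\le8\cdot2^{-N}$ at time $h$, or at any later time. It follows that the operators from $u$ and $v$ coincide at the end of part 2 with probability at most $8\cdot2^{-N}$.

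Next, let $Q\ne I$ be a fixed Pauli operator entering part 3. Let $\chi_Q(F)=1$ if $F$ commutes with $Q$, and $-1$ otherwise. The number of odd operators that anticommute with $Q$ is

$$\tfrac14\sum_F\big(1-(-1)^{\operatorname{wt}F}\big)\big(1-\chi_Q(F)\big)=\tfrac14\big(4^N-(-2)^N\pm2^N\big).$$

For large $N$, this is at least $4^N/8$ and at least a fraction $0.3$ of all odd operators. Hence $Q$ commutes with all $2N$ axes with probability at most $0.7^{2N}\le2^{-N}$. Otherwise, the first anticommuting axis maps $Q$ to a uniformly random element of a set of size at least $4^N/8$. Since $2^N$ operators share each $X$-part, any given final $X$-part has probability at most $9\cdot2^{-N}$. Applying this to the operator from $v$, and to the product of those from $u$ and $v$, proves Eq. (10).

We now compute the Jacobian. The output $q$ is the product distribution of $G^{\otimes N}|0^N\rangle$. Put $\varphi(0)=-1/\sqrt3$, $\varphi(1)=\sqrt3$ and $\varphi_S(x)=\prod_{i\in S}\varphi(x_i)$. The functions $\varphi_S$ form a basis, and $\varphi^2=1+\gamma\varphi$ with $\gamma=2/\sqrt3$.

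Inserting $Z$ at $v$ changes the output state to $\omega_vG^{\otimes N}|\sigma_v\rangle$, where $\omega_v^4=1$. Let $b_v=0$ for $\mathcal E_c$, and let $b_v$ be the $X$-part of $A_v$ for $\tilde{\mathcal E}_c$. This vector is not random. With $\sigma_v'=\sigma_v+b_v$, a byproduct at $v$ gives the distribution $q(x+\sigma'_v)$. Therefore

$$\frac{\partial_{\theta_v}q}{q}=2\operatorname{Re}\big(\mathrm i\omega_ve^{\mathrm i|\sigma_v|}\big)\varphi_{\sigma_v},\qquad
\frac{-2\,\partial_{p_v}q}{q}=\varphi_{\sigma_v'}^2-1=\sum_{\emptyset\ne S\subseteq\sigma_v'}\gamma^{|S|}\varphi_S.\tag{11}$$

The first coefficient is nonzero whenever $\sigma_v\ne0$, because $\pi$ is irrational.

Choose a qubit $l$ uniformly and independently. Call $v$ *good* if $\sigma_v\ne0$, $|\sigma_v'|\ge N/3$, $b_v\ne e_l$, and for every $u\neq v$,

$$\sigma_u\ne\sigma_v,\qquad\sigma_u'\ne\sigma_v',\qquad\sigma_u\ne\sigma_v'+e_l.$$

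By Eq. (10) and a binomial tail bound, $v$ fails to be good with probability at most $51m2^{-N}+o(1)\le0.102+o(1)$.

The angle derivatives at good positions are linearly independent. Add to them the probability derivatives at those good positions $v$ with $l\in\sigma_v'$, and examine the coefficients of the corresponding functions $\varphi_{\sigma_v'\setminus\{l\}}$. These coefficients vanish in all the chosen angle derivatives. In the added derivatives they form a triangular matrix with nonzero diagonal, when the sets $\sigma'_v$ are ordered by size.

All the chosen derivatives are thus independent. Their expected number is at least

$$m\big(1+\tfrac13-2\cdot0.102-o(1)\big)>ND$$

for large $N$. Since $\dim\mathcal Q^{(N,D)}_{U_c}\le ND$, the theorem follows. $\square$

## Appendix C: Proof of Theorem 2

We first prove an inequality for unitary matrices and then construct a channel that violates it. Let $\tau$ denote the trace divided by the dimension.

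**Lemma 2.** *Let $A_0,A_1,B_0,B_1$ be unitaries, and let $Z$ be a traceless Hermitian unitary. Let three of the four numbers $E_{ab}$ equal $1/2$ and one equal $-1/2$. For $s,a,b\in\{0,1\}$, put*

$$G_{sab}=|\tau(B_bA_aZ^s)|^2,\qquad G^*_{sab}=\tfrac12\big(1+(-1)^sE_{ab}\big).$$

*Then $\Lambda:=\sum_{s,a,b}\big(|G_{sab}-G^*_{sab}|+G^*_{sab}-G_{sab}\big)>0.41$.*

*Proof.* Suppose that $\Lambda\le0.41$. Let $u^\pm_{ab}=\tau(B_bA_a(I\pm Z))$. In the inner product $\tau(V^\dagger V')$, this is the overlap of the unit vectors $B_b^\dagger\sqrt{I\pm Z}$ and $A_a\sqrt{I\pm Z}$. Define

$$\eta_{ab}=1-G_{0ab}-G_{1ab}=1-\tfrac12\big(|u^+_{ab}|^2+|u^-_{ab}|^2\big)\ge0,\qquad u^+_{ab}\overline{u^-_{ab}}=\rho_{ab}e^{\mathrm i\gamma_{ab}}.$$

Then $G_{0ab}-G_{1ab}=\rho_{ab}\cos\gamma_{ab}$. With $\eta=\sum\eta_{ab}$, we obtain

$$\Lambda\ge2\eta,\qquad\Lambda\ge\eta+\sum_{a,b}|\rho_{ab}\cos\gamma_{ab}-E_{ab}|.\tag{12}$$

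In particular, the numbers $M_\pm=\sum_{a,b}(1-|u_{ab}^\pm|^2)$ satisfy $M_++M_-=2\eta\le0.41$. We will use that $\sqrt{1-t}\ge1-0.6t$ on $[0,0.41]$.

Let $\Phi_\pm\in[-\pi,\pi]$ be the argument of $u^\pm_{00}\overline{u^\pm_{01}}u^\pm_{11}\overline{u^\pm_{10}}$. This is a cyclic product of four overlaps, known as a Bargmann invariant (see Ref. [18] for related bounds). Rephase the four vectors so that each overlap has argument $\Phi_\pm/4$.

The mean of the overlaps is then $r_\pm e^{\mathrm i\Phi_\pm/4}$, with $r_\pm\ge1-0.15M_\pm$. It is also an expectation value of a cyclic shift of order four, so it lies in the convex hull of $\{\pm1,\pm\mathrm i\}$. This gives $r_\pm^2\,(1+\sin(|\Phi_\pm|/2))\le1$, and hence

$$\sin(|\Phi_\pm|/2)\le(1-0.15M_\pm)^{-2}-1\le M_\pm/3,\qquad|\Phi_\pm|\le2\arcsin(M_\pm/3)\le0.7M_\pm.$$

By convexity, both numerical bounds need only be checked at $M_\pm=0.41$. We conclude that $\gamma_{00}-\gamma_{01}-\gamma_{10}+\gamma_{11}$ is within $0.287$ of a multiple of $2\pi$.

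Let $h_{ab}$ be the angular distance from $\gamma_{ab}$ to the nearest solution of $\cos\gamma=E_{ab}$. These solutions are $\pm\pi/3$ in three cases and $\pm2\pi/3$ in one. Every signed sum of them is an odd multiple of $\pi/3$, so $\sum h_{ab}\ge\pi/3-0.287$.

The function $f(h)=\cos(\max\{\pi/3-h,0\})-\frac12$ is concave and nondecreasing with $f(0)=0$, and is therefore subadditive. Moreover, $|\cos\gamma_{ab}-E_{ab}|\ge f(h_{ab})$, since $\cos(\pi/3-h)+\cos(\pi/3+h)\le1$. Thus

$$\sum_{a,b}|\cos\gamma_{ab}-E_{ab}|\ge\cos(0.287)-\tfrac12>0.458.$$

Finally, $\rho_{ab}^2\ge1-2\eta_{ab}$ gives $1-\rho_{ab}\le1.2\eta_{ab}$. Eq. (12) now yields $\Lambda>0.458-0.2\eta\ge0.417$, a contradiction. $\square$

**The virtual chain.** Let $L=2D+2$ and $g_k=T_o^{-k}Z_1T_o^k$. The operators $g_0,\dots,g_{L-1}$ are

$$Z_1,\ X_1Z_2,\ \dots,\ X_{D-1}Z_D,\ X_D,\ Z_D,\ Z_{D-1}X_D,\ \dots,\ Z_1X_2,\ X_1,$$

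and $g_L=g_0$. They generate the Pauli group up to phases, so $T_o^L\propto I$. Two of them anticommute exactly when their indices differ by $\pm1$ modulo $L$.

We claim that, for $N\ge12L$, the angles in columns $3L,\dots,N-1$ can be chosen so that $W_{N-1}\cdots W_{3L}$ is proportional to a Pauli operator for every $x$.

Identify Pauli operators with vectors in $\mathbb F_2^{2D}$. The $g_k$ with even $k$ and those with odd $k$ span two commuting subspaces $K_0$ and $K_1$. Together these span the whole space, so each has dimension $D$. Conjugation by $T_o$ exchanges them. The sum of the $D+1$ generators of either class commutes with all $g_k$ and therefore vanishes. Any $D$ consecutive generators of a class thus form a basis.

Induction on $l$, using $T_oZ_lT_o^{-1}+T_o^{-1}Z_lT_o=Z_{l-1}+Z_{l+1}$ with absent qubits omitted, gives

$$T_o^{-i}Z_lT_o^i=g_{i-l+1}+g_{i-l+3}+\dots+g_{i+l-1}.$$

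Within any $L$ consecutive columns, every sum $v$ of consecutive basis vectors of $K_0$ is therefore available as a rotation axis. In dual bases of $K_0$ and $K_1$, a $\pi/4$ rotation about $v$ acts as $\left(\begin{smallmatrix}I&vv^T\\0&I\end{smallmatrix}\right)$. The matrices $vv^T$ span all symmetric matrices, by triangularity with respect to inclusion of intervals. The same argument applies to $K_1$. Hence, for any invertible symmetric $S$, we can use $3L$ columns to implement

$$w(S)=\begin{pmatrix}I&S\\0&I\end{pmatrix}\begin{pmatrix}I&0\\S^{-1}&I\end{pmatrix}\begin{pmatrix}I&S\\0&I\end{pmatrix}=\begin{pmatrix}0&S\\S^{-1}&0\end{pmatrix}.$$

For every square matrix $M$ over a field, there is an invertible symmetric $S$ with $MS=SM^T$ [17]. If $M$ is invertible, then $\operatorname{diag}(M,M^{-T})=w(MS)w(S)$. Every symplectic map that preserves or exchanges $K_0$ and $K_1$ is thus a product of at most three matrices $w(\cdot)$. So $9L$ columns suffice to cancel the action of $T_o^{N-3L}$. The factors $Z_1^{x_i}$ affect only signs, and the claim follows.

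**The target distribution.** In the first $3L$ columns, set $\theta_{(i,D)}=\pi/8$ for $i=0,L,2L$, and set all other angles to zero. Moving the Pauli factors to the left gives

$$W_{N-1}\cdots W_0\propto\Pi(x)\,e^{\mathrm i\phi(x)Z_1},\qquad\phi=\tfrac\pi8(1+\epsilon_1+\epsilon_2).$$

Here $\Pi(x)$ is a Pauli operator, and $\epsilon_t$ is the product of $(-1)^{x_i}$ over all $i<tL$ with $i\equiv\pm1\pmod L$.

Partition the bit strings into blocks of eight, generated by three moves:

- Move $s$ flips $x_0$. It multiplies $\Pi$ by $Z_1$ and preserves $\phi$.
- Move $a$ flips $x_1$ and $x_{L+1}$. It reverses $\epsilon_1$ and preserves $\epsilon_2$ and $\Pi$.
- Move $b$ flips $x_{2L-1}$ and $x_{3L-1}$. It reverses $\epsilon_2$ and preserves $\epsilon_1$ and $\Pi$.

Call a block *active* if $\Pi\in\{I,Z_1\}$ on it, and label its elements so that $\Pi=Z_1^s$. The trace vanishes on all other blocks. Within a block, $\cos2\phi$ equals $-1/\sqrt2$ for one pair $(a,b)$ and $1/\sqrt2$ for the other three.

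Let $q^*$ be the output of $\mathcal E_c$ with these angles, with $p_{(0,D)}=1/\sqrt2$, and with full correction elsewhere. The byproduct flips $x_0$. By Eq. (4), $q^*=\kappa\,G^*_{sab}$ on each active block, where $\kappa=4^D2^{-N}$ and $E_{ab}=\cos(2\phi)/\sqrt2$. Each active block has mass $4\kappa$, so there are $1/(4\kappa)$ of them.

**The distance.** Let $q$ be any distribution of the unitary model. Split its product (4) after column $L+1$. On each block, the product then has the form $B_bA_aZ_1^s$, so $q=\kappa\,G_{sab}$. The mass of $q$ outside the active blocks equals the sum of $q^*-q$ over the active blocks. Lemma 2 therefore gives

$$\sum_x|q(x)-q^*(x)|=\kappa\sum_{\text{active blocks}}\Lambda>\frac{0.41}{4}>\frac1{10}.$$

The statement for $\tilde{\mathcal E}_c$ follows from Sec. 3.1. $\square$

## Appendix D: Proof of Theorem 3

**The inclusion in $\mathcal P_N$.** Let $N$ be even. For $\psi=U_c|+\rangle^{\otimes N}$, we have $\Theta\psi=\pm U_c|-\rangle^{\otimes N}$. Hence

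$$0=\langle\Theta\psi|\psi\rangle=\sum_x(-1)^{|x|}\psi_x\psi_{\bar x}.$$

The terms for $x$ and $\bar x$ are equal, so the triangle inequality gives Eq. (6).

For $\mathcal E_c$, we use induction on the number of positions with $p_v<1$. Let $q_0$ be an output distribution with such a position $v$, and fix $x$. We may assume that $q_0(x)q_0(\bar x)>0$. Vary only the point $d_v$ of Eq. (2). The affine function $q_0(\bar x)q(x)-q_0(x)q(\bar x)$ vanishes at the given interior point of the disc, and therefore on a chord through it.

On this chord, $\sqrt{q(x)q(\bar x)}$ is a constant multiple of $q(x)$ and so is affine. Every other term $\sqrt{q(y)q(\bar y)}$ is concave. The right side of Eq. (6) minus the left side is thus concave on the chord. At both endpoints $p_v=1$, so this difference is nonnegative there by induction. It is therefore nonnegative at $q_0$.

**Control of a subspace.** Let $\mathcal H_0$ be the subspace with $x_N=0$. Consider $SU(2)$ gates on qubits $1,\dots,N-1$, together with the gates of Lemma 1(b). They all preserve $\mathcal H_0$ and commute with $\Theta$. On $\mathcal H_0$, an even $Z_S$ acts like the odd operator $Z_SZ_N$. Any diagonal unitary on the $n$ qubits $N-n,\dots,N-1$ therefore takes $O(2^n/n^2)$ rounds.

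Any state of $N-1$ qubits can be prepared by rotating each qubit about $Y$, by an angle that depends on the previous qubits, and then applying a diagonal unitary [14]. Each of these controlled rotations is diagonal up to a change of basis on its target. Taking the qubits in the order $N-1,\dots,1$, we can prepare any unit vector of $\mathcal H_0$ in $\sum_{n<N}O(2^n/n^2)=O(2^N/N^2)$ rounds.

At the same order of cost, we can map any pair of vectors in $\mathcal H_0$ to any other pair with the same Gram matrix. To see this, let $u\ne u'$ have equal norms and put $d=u-u'$. The operator $I-|d\rangle\langle d|/\langle d|u\rangle$ is unitary and maps $u$ to $u'$. It is a diagonal gate conjugated by a preparation of $d/\|d\|$. A second operator of this form corrects the second vector. It fixes the first, because the Gram matrices agree.

By Lemma 1(d), every construction below fits into any depth $D\ge C\,2^N/N$.

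**The model $U_c$ for odd $N$.** Given $q$, prepare the vector in $\mathcal H_0$ with amplitudes $\sqrt{q(x)+q(\bar x)}$. A gate $\exp(\mathrm i\sum_{|S|\text{ even}}\theta_SZ_SX^{\otimes N})$ rotates each plane spanned by $|x\rangle$ and $|\bar x\rangle$ through an independently chosen angle, and so produces $q$. This gate is conjugate to one from Lemma 1(b), by the $\pi/4$ rotation about the odd operator $X^{\otimes(N-1)}\otimes Y$.

**The model $U_c$ for even $N$.** Let $q\in\mathcal P_N$. Choose $f,g\in\mathcal H_0$ with $|f_x|^2=q(x)$ and $|g_x|^2=q(\bar x)$ for $x_N=0$. By the polygon condition, their phases can be chosen so that $\langle f|g\rangle=0$.

For a suitable $\alpha$, we have $e^{\mathrm i\alpha X_N}|0^N\rangle=f_0+\Theta g_0$, where $f_0\propto|0^N\rangle$ and $g_0\propto|1^{N-1}0\rangle$ have the norms of $f$ and $g$. Map $(f_0,g_0)$ to $(f,g)$. The circuit commutes with $\Theta$, so the result is $f+\Theta g$, whose distribution is $q$.

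**The model $\tilde{\mathcal E}_c$.** Let $q$ be arbitrary. By appending a flip of the last bit if necessary, we may assume that $r=\Pr_q(x_N=1)\le1/2$. Let $f_0,f_1\in\mathcal H_0$ be the nonnegative unit vectors that encode the distributions of the first $N-1$ bits given $x_N=0$ and $x_N=1$. If $r=0$, take $f_1=f_0$.

Prepare $\zeta=|0^{N-1}\rangle(\cos\alpha|0\rangle+\sin\alpha|1\rangle)$ with $\sin2\alpha=\langle f_0|f_1\rangle$. Then use a position with axis $X_N$ and correction probability $1-2r$. The two branches $\zeta$ and $X_N\zeta$ have the Gram matrix of $f_0$ and $f_1$. The gate

$$\exp\!\big(\tfrac{\mathrm i\pi}4Z_1(X_{N-1}X_N+Y_{N-1}Y_N)\big)$$

consists of two odd rotations. It fixes $|0^N\rangle$ and sends $|0^{N-1}1\rangle$ to $\mathrm i|0^{N-2}10\rangle$, so it moves both branches into $\mathcal H_0$. Map them to $f_0$ and $f_1$. The final correction applies $X_N$ to the second branch, and the output distribution is $q$. $\square$

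## Appendix E: Proof of Theorem 4

**The construction.** Let $P=T_c^{N/2}(Z_0)$ and $P'=T_c^{N/2}(Z_1)$. These operators commute. By Eq. (5), their $X$-parts are the two sublattices of the ring, so $PP'$ flips every bit. On qubit $0$, one of them acts as $X$ and the other as $Z$. Hence $Y_0$ anticommutes with both.

Put $R=e^{\mathrm i\pi(P+P')/4}$ and $S=e^{\mathrm i\pi Z_0/4}$. For $D=3N-1$, the state $T_c^D|+\rangle^{\otimes N}=T_c^{3N}|0^N\rangle$ is a basis state $|x\rangle$ up to a phase. Use the layers with $D-j+1=5N/2,\ 2N,\ N+1,\ N,\ N/2$ for the following operations, in this order:

$$R,\qquad S,\qquad\text{an uncorrected byproduct with axis }\pm X_0,\qquad S^\dagger,\qquad R^\dagger.$$

Without the byproduct, the gates cancel. With the byproduct and its final correction, they give

$$X_0R^\dagger S^\dagger X_0SR\ \propto\ X_0Y_0R^2\ \propto\ Z_0PP'.$$

The output is uniform on $\{x,\bar x\}$. Angles in $\{0,\pi/2\}$ in the last layer shift $x$ to $0^N$. The same operations fit into $O(1)$ rounds, so Lemma 1(d) covers all $D\ge C_1N^2$.

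**The lower bound.** By Theorem 3, both unions equal $\mathcal P_N$. Let $q\in\mathcal P_N$, $a=q(0^N)$ and $b=q(1^N)$. Eq. (6) and the arithmetic-geometric mean inequality give $2\sqrt{ab}\le1-a-b$, that is, $\sqrt a+\sqrt b\le1$. The distance from $q_{\rm GHZ}$ is

$$2\big(1-\min\{a,\tfrac12\}-\min\{b,\tfrac12\}\big).$$

On the polygon $0\le s,t\le1/\sqrt2$, $s+t\le1$, the convex function $s^2+t^2$ has maximum $2-\sqrt2$, as its vertices show. The distance is therefore at least $2(\sqrt2-1)$.

**The upper bound.** Let $q$ be any distribution that violates Eq. (6) at some $x$, with $a=q(x)\ge b=q(\bar x)$. Move mass $\mu$ from $\bar x$ to another pair $\{y,\bar y\}$, half to each element. Increase $\mu$ until Eq. (6) becomes an equality at $x$, which happens for some $\mu\le b$. One side of the polygon then equals the sum of the others, so the new distribution lies in $\mathcal P_N$.

At this point $\sqrt{a(b-\mu)}\ge\mu/2$, which gives

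$$\mu\le2\big(\sqrt{a(a+b)}-a\big).$$

If $a\le1/2$, then $b\le a$ bounds the right side by $2a(\sqrt2-1)\le\sqrt2-1$. If $a\ge1/2$, then $a+b\le1$ bounds it by $2(\sqrt a-a)\le\sqrt2-1$. Every distribution is thus within $2\mu\le2(\sqrt2-1)$ of $\mathcal P_N$. $\square$
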